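# Quantifiers and Interpolants for Algebraic Data Types with Size and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size and depth are the two standard measures on algebraic data types (ADTs). With size alone, the first-order theory of an ADT is known to be decidable. We study the theory with both measures and linear integer arithmetic, for ADTs with finitely many constructors and default values for selectors. For ADTs without mutual recursion we prove an effective dichotomy. After splitting sizes and depths into residue classes, the largest size of a term of depth $h$ is eventually a computable exponential polynomial in $h$. The theory is decidable exactly when these expressions involve only $1$, $h$, and powers of one exponential $b^h$. Thus every one-sorted term algebra has a decidable theory, and so do quadtrees of binary trees, while binary trees of binary trees do not. With mutual recursion, no effective classification exists. Nevertheless, for every ADT, quantifier-free constraints with size and depth have computable quantifier-free Craig interpolants, which need only linear arithmetic with congruences.

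## I. Introduction

Specifications of programs over trees often mention both the size and the depth of a term, and often contain quantifiers. Depth also arises inside solvers. Hojjat and Rümmer [1] decide ADT constraints by a reduction in which a depth function enforces acyclicity. They observe that this function can appear in interpolants, and go on to develop an extension of ADTs with size. They name the combination with quantifiers and recursively defined functions as future work.

In this paper we consider size and depth together, with arbitrary quantifiers. The difficulty is that the two measures are not linearly related. The size of a term of depth $h$ can reach the order of $h^2$, $2^h$ or $h2^h$, depending on the ADT. The Presburger descriptions of term sizes used in [1], [2] therefore have no counterpart for the pair of measures.

Our main tool is a description of the pairs $(n,h)$ for which there are at least $k$ terms of size $n$ and depth $h$ (Theorem 1). Below a parabola this set is Presburger-definable. Above a line it is determined by the largest terms in finitely many residue classes. The two regions cover all but finitely many pairs.

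The contributions of the paper are (i) an effective characterisation of the ADTs without mutual recursion whose first-order theory with size and depth is decidable (Theorem 4); (ii) a proof that no effective characterisation exists once mutual recursion is allowed (Theorem 5); (iii) quantifier-free interpolation for all ADTs with size and depth, and a criterion for quantifier elimination (Theorems 2 and 3). All results assume finitely many constructors and default values for selectors.

### A. Related Work

*a) ADTs with Quantifiers:* Decidability of term algebras goes back to Mal'cev [3]. The closest earlier work is that of Zhang, Sipma and Manna [2], who eliminate quantifiers in the presence of size by means of counting constraints. Lemma 1 adapts their method. The same authors treat the path lengths of red-black trees [4]. In these theories the counting constraints stay within Presburger arithmetic. We are not aware of an earlier decision procedure for the first-order theory of binary trees with both size and depth.

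*b) Abstractions and Interpolation:* The procedures in [5], [6] handle quantifier-free formulas with catamorphisms. Their completeness requires a surjectivity condition and a description of the range of the catamorphism. Interpolation for ADTs is discussed in [7], [1]. Our interpolation proof moves along a ray in a semilinear over-approximation, an idea familiar from Leroux's work on vector addition systems [8]. Counting derivation trees up to a threshold, without regard to depth, is studied in [9].

*c) Arithmetic with Exponentials:* We use the theorems of Semënov [10], [11] and of Hieronymi and Schulz [12] stated below. Our treatment of the function $xb^x$ leads to the combination of digits and exponentiation, whose undecidability is known from [13]. Expansions of arithmetic by linear recurrence sequences are studied in [14].

## II. Preliminaries

An ADT consists of finitely many sorts and constructors, with every sort inhabited. We write $s$ for the number of sorts. Constructor terms are viewed as trees with the root on level 1. The *size* $|t|$ is the number of nodes, and the *depth* $\mathrm{dp}(t)$ is the largest level. The *measure* of $t$ is the pair $(|t|,\mathrm{dp}(t))$.

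Formulas may use constructors, selectors, testers, equality, size, depth, and linear integer arithmetic with congruences modulo constants. Quantifiers range over constructor terms and integers. A selector applied to the wrong constructor returns a fixed default term. If such values are left unspecified, quantified formulas are undecidable even without measures [15]. The *theory* of an ADT is the set of true sentences.

A *loop* is a term with one hole, other than the hole alone, in which the hole has the sort of the root. Its *size* is its number of constructors, and its *length* is the number of proper ancestors of the hole. The *side terms* of a path are the subterms at children of path nodes that are not themselves on the path.

A sort is *recursive* if it has a loop. It is *broad* if it has a loop containing a node of recursive sort off the path to the hole. An ADT has *mutual recursion* if two different sorts each occur in terms of the other.

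For a sort $\sigma$ and $k\geq1$, the predicate $R_{\sigma,k}(n,h)$ says that at least $k$ terms of sort $\sigma$ have measure $(n,h)$. We write $M_\sigma(h)$ for the largest size of a $\sigma$-term of depth at most $h$, with $\max\emptyset=-\infty$. Both are definable in the theory.

We use the following results.

- The vectors of letter counts of a regular language form a computable semilinear set [16], and the semilinear sets are effectively the Presburger-definable sets [17].
- For each integer $b\geq2$, the theory of $(\mathbb N,+,x\mapsto b^x)$ is decidable [10], [11].
- If $a,b\geq2$ are multiplicatively independent, the theory of $(\mathbb N,+)$ with predicates for the powers of $a$ and of $b$ is undecidable [12, Theorem B].

## III. A Specification Example

Consider the following sorts, in the syntax of [1].

```
\sorts {
  Nat { one; succ(Nat pred); };
  Bin { leaf; fork(Bin left, Bin right); };
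}
```

A rebalancing function on `Bin` should return a tree $x$ of least depth for its size:
$$\forall y.\ |y|=|x|\to \mathrm{dp}(y)\geq \mathrm{dp}(x).$$
This is equivalent to $|x|\geq 2^{\mathrm{dp}(x)-1}$, so eliminating the quantifier introduces an exponential.

Now let $X$ be one of the two sorts. Form the ADT consisting of $X$ and a sort of $a$-ary trees labelled by $X$. The new sort has one constant, and one constructor with a label and $a$ subtrees. Its largest sizes satisfy $M(1)=1$ and $M(h+1)=1+M_X(h)+aM(h)$, where $M_{\tt Nat}(h)=h$ and $M_{\tt Bin}(h)=2^h-1$. Corollary 1 will give the following results.

| ADT | $M(h)$ | Theory |
|---|---|---|
| lists of `Nat` | $h(h+1)/2$ | undecidable |
| binary trees of `Nat` | $2^{h+1}-h-2$ | decidable |
| lists of `Bin` | $2^h-1$ | decidable |
| binary trees of `Bin` | $h2^{h-1}$ | undecidable |
| ternary trees of `Bin` | $3^h-2^h$ | undecidable |
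| quadtrees of `Bin` | $(4^h-2^h)/2$ | decidable |

## IV. Eliminating Term Quantifiers by Reduction

A formula is *reduced* if it has no quantifiers over terms. It may use the predicates $R_{\sigma,k}$. A reduced formula is *positive* if it is built from $R$-atoms and quantifier-free formulas without $R$, using $\wedge$, $\vee$ and existential integer quantifiers.

**Lemma 1.** For a reduced formula $\phi$ and term variables $\bar x$, one can compute a reduced formula equivalent to $\exists\bar x.\phi$. If $\phi$ is positive, so is the result. The equivalence does not depend on the meaning of the integer predicates already occurring in $\phi$.

*Proof.* Let $\phi$ have $\ell$ occurrences of selectors and testers. Split into cases by replacing each $x_i$ with a pattern that has constructors on levels up to $\ell$ and fresh variables on level $\ell+1$. Evaluate selectors and testers on constructors. Afterwards no selector or tester is applied to a term containing a quantified variable. For formulas of this form we use induction on the number of variables $\bar x$.

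Call the maximal ADT subterms of $\phi$ that are free of $\bar x$ *parameters*. By splitting on their equalities and writing equal parameters in the same way, we may assume that different parameters have different values. Let $U$ consist of $\bar x$ and all ADT subterms of $\phi$ containing a variable of $\bar x$, and let $m=|U|$. Let $Q_j$ be the set of values reached from parameter values by at most $j$ steps to an immediate subterm. Its elements can be named using selectors guarded by testers.

An assignment to $\bar x$ is *special* if some $x_i$ has the value of a term $u$ that is either a member of $U$ not containing $x_i$, or a parameter under at most $2m$ selectors. Substituting $u$ for $x_i$ removes a variable. By induction, we obtain a reduced formula $\psi$ that expresses the existence of a special solution.

An assignment is *generic* if the members of $U$ and the parameters all have different values. Under a generic assignment, an equation with a side in $U$ holds exactly when its sides are identical. Introduce integer variables $\bar a$ for the measures of the members of $U$. On generic assignments $\phi$ is then equivalent to a reduced formula $\phi'(\bar a)$ without $\bar x$.

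Let $\chi(\bar a)$ state two conditions.

1. The measure of each constructor application in $U$ is correctly computed from those of its arguments.
2. For each member of $U$, with sort $\sigma$ and proposed measure $(n,h)$, we have $R_{\sigma,k}(n,h)$. Here $k$ is the number of members of $U$ with this sort and proposed measure, plus the number of elements of $Q_m$ with this sort and measure.

A finite case split on $k$ makes $\chi$ positive. We claim that
$$\exists\bar x.\phi\iff\psi\vee\exists\bar a.(\chi\wedge\phi').$$

"$\Rightarrow$" Take a solution that is not special. No member of $U$ has its value in $Q_m$, since some variable would then have its value in $Q_{2m}$. Suppose two different members of $U$ have equal values, and take a smallest such pair. Neither is a variable, because the solution is not special and no term equals a proper subterm of itself. They therefore have the same constructor and a pair of different arguments with equal values. These arguments must both lie in $U$, contradicting minimality. So the solution is generic and its measures satisfy $\chi$.

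"$\Leftarrow$" Assume $\chi(\bar a)$. It suffices to construct a generic assignment with measures $\bar a$. Let $Q$ be the least set that contains the parameter values, and contains the immediate subterms of each of its elements whose size is proposed for a member of $U$. At most $m$ sizes are proposed and sizes decrease along paths, so $Q\subseteq Q_m$.

We give values to the members of $U$ in order of increasing size, taking constructor applications before variables of the same size. We keep the values distinct and outside $Q$. For a variable, condition 2 leaves an unused term outside $Q_m$. The value of a constructor application is determined by its arguments. It differs from earlier values of the same size, which belong to applications with a different constructor or different arguments. It is outside $Q$, since otherwise an argument in $U$ would have its value in $Q$. ∎

## V. Counting Terms of Given Size and Depth

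Lemma 1 leaves the task of understanding $R_{\sigma,k}$. In this section the ADT is arbitrary, and a *constant* is a number computable from the ADT alone.

### A. Decreasing the Size

**Lemma 2.** There are constants $P,c\geq1$ such that every recursive sort has a loop of size $P$, and from every term of size at least $c$ one can delete disjoint loops of total size $P$.

*Proof.* Let $\ell$ bound the sizes of terms of depth at most $2s+1$, and put $P=\ell!$. Every sort has a term of depth at most $s$. Hence every recursive sort has a loop of length at most $s$ and size at most $\ell$. A power of this loop has size $P$.

In a term $t$, consider the tree of nodes whose subterms have depth greater than $s$. If $t$ is large, this tree has many leaves or a long unbranched path. The subterm at each leaf contains a loop of size at most $\ell$. So does each run of $s+1$ nodes on an unbranched path, together with its side terms. Thus a sufficiently large term contains $\ell P$ disjoint loops of size at most $\ell$. At least $P$ of them have the same size $z$, and we delete $P/z$ of those. ∎

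We fix $P$ and $c$ for the rest of the paper. Congruences are modulo $P$. We call the deletion in Lemma 2 *shrinking*. It preserves the sort and does not increase the depth.

A term is *big* if its size is at least $c$, and a node is big if its subterm is. The *breadth* of a term is the largest number of pairwise incomparable big nodes. Its *width* is the largest number of nodes on one level. We need two observations, both with computable bounds.

**(B1)** Bounded breadth implies bounded width. Indeed, the number of big nodes on a level is at most the breadth. In a big term, every other node lies in a subterm of size less than $c$ attached to a big node on one of the preceding $c$ levels.

**(B2)** For every $e$, a term of sufficiently large breadth has a node of broad sort whose subterm has depth greater than $e$. Indeed, some path then has more than $s+e$ nodes with at least two big children. Two of the first $s+1$ have the same sort. The loop between them has a big side term, which contains a node of recursive sort.

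**Lemma 3.** If $t$ has breadth greater than $k$, there are $k$ distinct terms of the same sort and depth that have size $|t|-P$ and breadth at least $k$.

*Proof.* Fix a longest path and $k+1$ incomparable big nodes. At least $k$ of them are off the path. Shrink the subterm at any one of these. ∎

### B. Increasing the Size

Increasing the size at fixed depth is harder, since a term may have no room to grow. We first move levels to a place where they create room on many branches.

**Lemma 4.** There is a rational constant $\varepsilon>0$, and for each $k$ a computable $K$, with the following property. If a $\sigma$-term $t$ has depth $h$ and breadth at least $K$, then $R_{\sigma,k}(n,h)$ holds for all $n\equiv|t|$ with $|t|\leq n\leq\varepsilon h^2$.

*Proof.* For each recursive sort fix a loop of size divisible by $P$, chosen to witness broadness if the sort is broad. For each sort and residue, fix a term of that sort and size residue containing a node of broad sort, if one exists. Let the constant $q\geq c$ bound the sizes of all these loops and terms.

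Fix a longest path of $t$, called the *spine*. For large $K$, (B2) gives a node $u$ of broad sort whose subterm has depth greater than $s+q+1$. There are two cases.

- (A) The node $u$ is on the spine. Put $v=u$.
- (B) The node $u$ lies in a side term $t'$ attached to a spine node $w$. Choose a node $v$ of recursive sort among the next $s+1$ spine nodes below $w$.

In both cases $v$ has level at most $h-q$.

Shrink every side term until it is no longer big. Call the result $t_0$ and put $n_0=|t_0|$. A side term containing $m\geq1$ incomparable big nodes loses at least $m$ nodes. Hence $n_0\leq|t|-K+1$ and $n_0\equiv|t|$.

We next construct terms $t_j$ for $1\leq j\leq h/\gamma$, where $\gamma$ is a sufficiently large integer constant. Each $t_j$ will have depth $h$, size congruent to $n_0$ and within $\gamma j$ of it, and $j$ incomparable *slots*. A slot is a node of recursive sort whose subterm reaches no level beyond $h-jP$.

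The first $h-q$ spine nodes of $t_0$ contain at least $(h-q)/(s+1)-3$ disjoint runs of $s+1$ nodes that avoid $v$ and, in case (B), $w$. Each run gives a loop of bounded length and size. A constant fraction of these loops have the same size and the same length $\lambda$. Let $\Gamma$ be the fixed loop for the sort of $v$, let $\lambda'$ be its length, and put $i=j(q+P)$.

Delete $iP\lambda'$ of these loops, which is possible for $j\leq h/\gamma$, and insert $iP\lambda$ copies of $\Gamma$ directly above $v$. The spine again has $h$ nodes. Its last $q$ nodes and their side terms are unchanged, and all other side terms have depth at most $q$. The depth is therefore $h$, and $v$ still has level at most $h-q$.

In case (A), each of the top $j$ copies of $\Gamma$ has a node of recursive sort in a side term. At least $jP$ further copies lie below them, so these nodes are slots.

In case (B), the node $w$ now has level at most $h-q-i$. Replace what remains of $t'$ by the fixed term of the same sort and size residue. At a node of broad sort in this term, insert $j$ copies of the fixed loop of that sort. The new side term has size at most $q+jq$, so it reaches no level beyond $h-jP$. The inserted copies provide $j$ incomparable slots.

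In both cases the size has changed by a multiple of $P$ that is $O(j)$. This completes the construction of $t_j$.

At each slot we may insert between $0$ and $j$ copies of a loop of size $P$ without changing the depth. Different choices give different terms. For $j\geq2$ and $0<e<j^2$, some non-constant vector in $\{0,\dots,j\}^j$ has sum $e$, and it has at least $j$ distinct permutations. Thus $R_{\sigma,j}(n,h)$ holds for every $n\equiv|t|$ with
$$n_0+\gamma j<n<n_0-\gamma j+j^2 .$$

Consecutive intervals overlap for $j\geq j_0=\max(k,4\gamma)$. Choose $K$ so large that $K-1>\gamma j_0$ and that breadth at least $K$ forces $h\geq\gamma j_0$. The interval for $j_0$ then starts below $|t|$. The interval for $\lfloor h/\gamma\rfloor$ ends above $h^2/(8\gamma^2)$. Take $\varepsilon=1/(8\gamma^2)$. ∎

### C. The Counting Predicates

Let $E_{\sigma,r}(h)$ be the largest size congruent to $r$ of a $\sigma$-term of depth exactly $h$.

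**Theorem 1.** For every $\sigma$ and $k$ one can compute a semilinear set $L_{\sigma,k}\subseteq\mathbb N_{\geq1}^2$ and a number $W$ such that:

1. $R_{\sigma,k}\subseteq L_{\sigma,k}$, and the two agree on all pairs with $n\leq\varepsilon h^2$.
2. For $n>Wh$ and $n\equiv r$, the predicate $R_{\sigma,k}(n,h)$ holds exactly when $n<E_{\sigma,r}(h)$, or $n=E_{\sigma,r}(h)$ and at least $k$ terms attain this maximum.

In particular, the restriction of $R_{\sigma,k}$ to $n\leq Ch$ is effectively semilinear for every $C$.

*Proof.* Take $K\geq k$ from Lemma 4. By (B1), let $W$ bound the width of terms of breadth at most $K$. Encode a $\sigma$-term of width at most $W$ as the word whose $i$-th letter lists the constructors on level $i$. This encoding is injective and its image is regular. Size and depth are linear functions of the letter counts.

Apply Parikh's theorem to words consisting of $k$ pairwise different codes of equal length on parallel tracks, and require equal sizes. It follows that the set $L'$ of measures shared by $k$ terms of width at most $W$ is effectively semilinear. Having breadth at least $K$ is recognised by a finite tree automaton, whose run can be guessed level by level. So the set $L''$ of measures of terms with width at most $W$ and breadth at least $K$ is effectively semilinear too. Put
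$$L_{\sigma,k}=L'\cup\big(L''+\mathbb N\cdot(P,0)\big).$$

If $(n,h)\in R_{\sigma,k}\setminus L'$, some term of this measure has breadth greater than $K$. Apply Lemma 3 until its breadth is exactly $K$. The resulting measure is in $L''$, so $(n,h)\in L_{\sigma,k}$. The converse for $n\leq\varepsilon h^2$ follows from Lemma 4.

For part 2, a term of depth $h$ and size greater than $Wh$ has width greater than $W$, and hence breadth greater than $k$. Start from a term of size $E_{\sigma,r}(h)$ and apply Lemma 3 repeatedly.

The last assertion follows because $Ch\leq\varepsilon h^2$ for $h\geq C/\varepsilon$, and there are finitely many terms of smaller depth. ∎

## VI. Craig Interpolation with Size and Depth

**Theorem 2.** Let $\phi_A,\phi_B$ be quantifier-free formulas with size and depth over any ADT, with $\phi_A\wedge\phi_B$ unsatisfiable. One can compute a quantifier-free formula $I$ of the same language, over the common variables, such that $\phi_A\Rightarrow I$ and $I\wedge\phi_B$ is unsatisfiable.

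*Proof.* For $H\in\mathbb N$ define
$$R^H_{\sigma,k}=\{(n,h)\in L_{\sigma,k}\mid h>H\text{ or }R_{\sigma,k}(n,h)\}.$$
This is an effectively semilinear superset of $R_{\sigma,k}$. For a positive formula $\psi$, let $\psi^H$ result from replacing every $R$ by $R^H$. Then $\psi\Rightarrow\psi^H$.

Quantify the local variables of $\phi_A$ existentially, and let $\psi$ be the equivalent positive formula given by Lemma 1. ADT terms contain no integer variables, so Presburger quantifier elimination makes $\psi^H$ quantifier-free. We show that $\psi^H$ is an interpolant for some $H$.

Apply Lemma 1 to the existential closure of $\psi\wedge\phi_B$. This gives a false positive sentence $\theta$. By the last assertion of that lemma and by positivity, satisfiability of $\psi^H\wedge\phi_B$ implies $\theta^H$. Each $\theta^H$ is a Presburger sentence. It therefore suffices to prove that some $\theta^H$ is false, since we can then find it by search.

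Suppose all $\theta^H$ are true. Write $\theta$ as a disjunction of sentences
$$\exists\bar z.\ \pi(\bar z)\wedge\bigwedge_l R_l(n_l,h_l),$$
where $\pi$ is a Presburger formula and $n_l,h_l$ are among $\bar z$. For one disjunct, the approximation has a solution $\bar z_H$ for infinitely many $H$. Pass to a subsequence in which, for each $l$, either $h_l\to\infty$ or $(n_l,h_l)$ is a fixed element of $R_l$.

Let $Z$ be the semilinear set of solutions of $\pi\wedge\bigwedge_lL_l(n_l,h_l)$ that have these fixed values. One linear component $\bar z^*+\mathbb N\bar p_1+\dots+\mathbb N\bar p_e$ of $Z$ contains $\bar z_H$ for infinitely many $H$. Since $h_l\geq1$ on $Z$, all periods have non-negative $h_l$-coordinates. If $h_l\to\infty$, at least one of these coordinates is positive.

At the point $\bar z^*+N(\bar p_1+\dots+\bar p_e)$, each such $h_l$ is at least $N$, while $n_l=O(N)$. For large $N$ we have $n_l\leq\varepsilon h_l^2$, so Theorem 1 gives $R_l(n_l,h_l)$. This point makes $\theta$ true, a contradiction. ∎

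In general these interpolants cannot be obtained by quantifier elimination.

**Theorem 3.** The theory of an ADT with size and depth admits quantifier elimination in its own language if and only if no sort is broad.

*Proof.* If no sort is broad, (B2) and (B1) bound the width of all terms. By Theorem 1 every $R_{\sigma,k}$ is semilinear, and we combine Lemma 1 with Presburger quantifier elimination.

A broad sort $\sigma$ has terms of arbitrarily large breadth. Lemma 4 then gives $M_\sigma(h)\geq\varepsilon h^2-P$ for infinitely many $h$, so $M_\sigma$ is not Presburger-definable. But a quantifier-free formula with only integer variables defines a Presburger set. ∎

## VII. Effective Characterisation of Decidable ADTs

An *exponential polynomial* is a rational linear combination of *monomials* $h^ia^h$, with integers $i\geq0$ and $a\geq1$. A function $\mathbb N\to\mathbb Z\cup\{-\infty\}$ has a *closed form* if, on each residue class of $h$ modulo some $d$, it is eventually $-\infty$ or eventually an exponential polynomial. The set of monomials with non-zero coefficients is determined by the function.

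**Definition 1.** An ADT is *single-based* if all $E_{\sigma,r}$ have closed forms and there is an integer $b\geq2$ such that each of their monomials is $1$, $h$, or $b^{jh}$ for some $j\geq1$.

**Theorem 4.** For an ADT without mutual recursion, the functions $E_{\sigma,r}$ have computable closed forms. Its first-order theory with size and depth is decidable if and only if the ADT is single-based.

The condition can be read off the closed forms, so the characterisation is effective. The theorem is the combination of Lemmas 6, 7 and 8 below.

### A. Computing Closed Forms

Beyond a computable threshold, an exponential polynomial has the sign of its fastest-growing summand and is monotone. Integer-valued closed forms are ultimately periodic modulo any number. Summing an exponential polynomial along an arithmetic progression gives an exponential polynomial. Consequently, closed forms are effectively preserved by shifts, sums, differences of finite values, maxima, running sums, running maxima, and ultimately periodic case distinctions. Comparisons between closed forms are ultimately periodic in $h$.

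Call a sequence of finite sets $X(h)\subseteq\mathbb Z$ *closed* if $\max\{n\in X(h)\mid n\equiv r\}$ has a closed form for each $r$. Closed sequences are effectively preserved by shifts, unions, sumsets, running unions, and translation by an integer-valued closed form.

**Lemma 5.** Let $A$ and $B$ be closed, with $A(h)$ either always empty or non-empty for all $h\geq h_0$. If
$$X(h+1)=\big(A(h)+X(h)\big)\cup B(h),$$
then $X$ is effectively closed.

*Proof.* The case of empty $A$ is immediate. Otherwise subtract $\sum_{h_0\leq i<h}\max A(i)$ from $X(h)$, and translate $A$ and $B$ accordingly. We may thus assume $\max A(h)=0$ for $h\geq h_0$.

An element of $X(h)$ is an element of $X(h_0)$ or of some $B(i)$, plus one summand from each subsequent $A(i')$. Among any $P$ integers, some non-empty subfamily has sum congruent to $0$. So if $P$ of the summands from $A$ are non-zero, replacing some of them by $0$ gives a larger element with the same residue.

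Therefore $X$ has the same maxima as $X_{P-1}$, where $X_j$ allows at most $j$ non-zero summands from $A$. With $X_{-1}=\emptyset$ and $X_j(h_0)=X(h_0)$ for $j\geq0$, we have
$$X_j(h+1)=X_j(h)\cup B(h)\cup\big(A(h)+X_{j-1}(h)\big).$$
By induction on $j$, each $X_j$ is a running union of a closed sequence. ∎

**Lemma 6.** Without mutual recursion, all $E_{\sigma,r}$ have computable closed forms.

*Proof.* Let $S_\sigma(h)$ and $S^=_\sigma(h)$ be the sets of sizes of $\sigma$-terms of depth at most $h$ and exactly $h$. We show that both are closed and that $M_\sigma$ is eventually a single exponential polynomial. By induction, assume this for the other sorts occurring as arguments of constructors of $\sigma$.

For a constructor $f$ of $\sigma$, let $a_f$ be its number of arguments of sort $\sigma$. Let $C_f(h)=\{1\}+\sum S_\tau(h)$, where the sum runs over its other arguments, and put $w_f(h)=\max C_f(h)$.

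*Step 1: the largest size.* Write $M=M_\sigma$. For $h\geq s$,
$$M(h+1)=F_h(M(h)),\qquad F_h(x)=\max_f\big(a_fx+w_f(h)\big).$$
For constructors $f,g$ with $a_f\neq a_g$, the two affine functions cross at $\beta(h)=(w_g(h)-w_f(h))/(a_f-a_g)$. The difference $F_h(\beta(h))-\beta(h+1)$ is eventually an exponential polynomial, so it is eventually non-negative or eventually non-positive. As $F_h$ is monotone, in the first case $M(h)\geq\beta(h)$ persists once it holds for a large $h$. In the second case $M(h)\leq\beta(h)$ persists.

Either way, one of $f,g$ is eventually always at least as good as the other. This is also true when $a_f=a_g$. Hence a single constructor $f$ is eventually optimal, and
$$M(h+1)=a_fM(h)+w_f(h)\tag{1}$$
for large $h$. The solutions of (1) are eventually exponential polynomials. To compute $M$, search for $f$ and $h_1\geq s$ such that the solution of (1) starting from $M(h_1)$ satisfies the recurrence with $F_h$ for all $h\geq h_1$. This condition is decidable.

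*Step 2: bounded depth.* We use an iteration in the style of Newton's method over semirings [18]. Write $a*X$ for the $a$-fold sumset of $X$, with $0*X=\{0\}$. Let $Y_0(h)=\{M(h)\}$, or $\emptyset$ if $M(h)=-\infty$. Put $Y_{j+1}(0)=\emptyset$ and
$$Y_{j+1}(h+1)=\bigcup_{a_f=0}C_f(h)\ \cup\bigcup_{a_f\geq1}\Big(C_f(h)+(a_f-1)*Y_j(h)+Y_{j+1}(h)\Big).$$
Then $Y_j(h)\subseteq S_\sigma(h)$.

Let $t$ be a $\sigma$-term of depth at most $h$. Call a $\sigma$-node on level $i$ *deficient* if its subterm has size less than $M(h-i+1)$. As there is no mutual recursion, the ancestors of a deficient node have sort $\sigma$, and they are deficient too. If the tree of deficient nodes has at most $j$ leaves, then $|t|\in Y_j(h)$. This is clear for $j=0$. For $j\geq1$ it follows by induction on $h$, because all but at most one argument have fewer than $j$ such leaves.

In particular $Y_j(h)$ is non-empty for $h\geq s$, so Lemma 5 shows inductively that each $Y_j$ is closed.

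Now suppose $|t|$ is the largest element of its residue class in $S_\sigma(h)$. Then $t$ has fewer than $P$ incomparable deficient nodes. Otherwise some non-empty subfamily of their deficits would have sum congruent to $0$, and we could replace those subterms by largest ones. So $S_\sigma$ has the same maxima as $Y_{P-1}$ and is closed.

*Step 3: exact depth.* For $h\geq1$, a term of depth $h+1$ has an argument of depth exactly $h$, and its other arguments have depth at most $h$. The choices in which the distinguished argument has sort $\sigma$ contribute $A(h)+S^=_\sigma(h)$, where
$$A(h)=\bigcup_{a_f\geq1}\big(C_f(h)+(a_f-1)*S_\sigma(h)\big).$$
The other choices contribute a closed sequence. Lemma 5 shows that $S^=_\sigma$ is closed. ∎

### B. Decidability and Undecidability

The next two lemmas allow mutual recursion.

**Lemma 7.** The theory of a single-based ADT is decidable.

*Proof.* We first show that the set of $h$ for which at least $k$ terms attain $E_{\sigma,r}(h)$ is ultimately periodic, effectively in $k$.

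At stage $h$, classify the terms of depth at most $h$ by sort, by size residue, and by whether their depth equals $h$. The largest size in each class has a closed form, since it is $E_{\sigma,r}(h)$ or $\max_{i<h}E_{\sigma,r}(i)$.

Consider a largest member of a class of depth exactly $h+1$. Each of its arguments is a largest member of its own class at stage $h$. So the number of largest members is a sum of products of the corresponding numbers at stage $h$. The sum runs over the choices of constructor and argument classes that give depth $h+1$ and attain the maximum. A class of depth less than $h+1$ is a union of two classes at stage $h$, and we add the numbers of those that attain its maximum.

In both cases the set of choices attaining the maximum is ultimately periodic in $h$. Truncation at $k$ is compatible with sums and products. The vector of truncated numbers therefore evolves under an ultimately periodic sequence of maps on a finite set, and is itself effectively ultimately periodic.

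Each $E_{\sigma,r}$ is definable in Presburger arithmetic with $x\mapsto b^x$. By Theorem 1, so is every $R_{\sigma,k}$, effectively in $k$. Lemma 1 now translates each sentence into that arithmetic, and Semënov's theorem applies. ∎

**Lemma 8.** If all $E_{\sigma,r}$ have closed forms and the ADT is not single-based, its theory is undecidable.

*Proof.* Suppose $h^ia^h$ occurs in a closed form with modulus $d$. For suitable $e$, the definable function $g(x)=E_{\sigma,r}(dx+e)$ is an exponential polynomial on all of $\mathbb N$. With $b=a^d$, the coefficient of $b^x$ in $g$ is a polynomial of degree at least $i$.

The operation $g(x)\mapsto g(x+1)-b'g(x)$ lowers the degree of the coefficient of $(b')^x$ by one, removing it if it is constant. It preserves the other degrees. By such operations and rational linear combinations, we can define $x^jb^x$ for every $j\leq i$.

Pairwise multiplicatively dependent integers greater than 1 are powers of a common base. So one of the following cases applies.

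*Case 1: a monomial $h^i$ with $i\geq2$ occurs.* Then squaring is definable, and hence multiplication.

*Case 2: two multiplicatively independent bases greater than 1 occur.* Then we can define the sets of powers of two multiplicatively independent integers, and [12] applies.

*Case 3: a monomial $h^ia^h$ with $i\geq1$ and $a\geq2$ occurs.* Then $b^x$ and $G(x)=xb^x$ are definable for some $b\geq2$. For natural numbers $l,m$ and $j=b^l$,
$$G(m+j)-G(m)-b^{m+j+l}=b^m\,m\,(b^j-1).$$
The left side equals $b^{m+y}-b^m$ for some $m$ exactly when $b^j-1$ divides $b^y-1$, that is, when $j$ divides $y$. Thus the relation $b^l\mid y$ is definable, and so is $y\bmod b^l$.

Let $y$ represent the finite set $\{l\mid y\bmod b^{l+1}\geq b^l\}$. Every finite subset of $\mathbb N$ has a representative, so we can quantify over finite sets. For $x\geq1$, we have $x\mid z$ exactly when some finite subset of $\mathbb N$ contains $z$ and contains $w-x$ for each of its positive elements $w$. Divisibility defines $\operatorname{lcm}(x,x+1)=x^2+x$, and hence multiplication. ∎

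For the usual container types, the residues can be ignored.

**Corollary 1.** Consider an ADT without mutual recursion in which every constructor either has an argument of its result sort, or has only arguments of finite sorts. Its theory is decidable if and only if, for some $b\geq2$, every $M_\sigma$ is eventually a linear combination of $1$, $h$ and powers of $b^h$. In particular, every ADT with at most one infinite sort has a decidable theory.

*Proof.* If $M_\sigma(h)=O(h)$, only the monomials $1$ and $h$ occur in $M_\sigma$ and $E_{\sigma,r}$. Otherwise $\Delta(h)=M_\sigma(h)-M_\sigma(h-1)$ tends to infinity, and the constructor in (1) has $a_f\geq1$. For large $h$, the number $\Delta(h)$ is then the size of a loop of length one whose side terms have depth less than $h$. Let $p$ be an eventual period of $\Delta$ modulo $P$.

Given a $\sigma$-term $t$ of size congruent to $r$, stack the loops for $h,h-1,\dots,h'+1$ on top of it. Choose $h'$ with $pP\mid h-h'$ in a fixed interval of length $pP$ that lies beyond $\mathrm{dp}(t)$ and all thresholds. The result has size $M_\sigma(h)-O(1)$, congruent to $r$, and depth at most $h$. For large $h$ its size exceeds $M_\sigma(h-1)$, so its depth is exactly $h$.

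Thus $E_{\sigma,r}=M_\sigma-O(1)$ for every residue that occurs, and Theorem 4 gives the criterion. With only one infinite sort, $w_f$ in (1) is eventually constant, so the criterion holds. ∎

### C. Mutual Recursion

With mutual recursion, the largest sizes can follow an arbitrary computation. We use the known idea of simulating machines by piecewise linear maps [19].

**Theorem 5.** From a two-counter machine one can compute an ADT whose theory with size and depth is decidable if and only if the machine halts from zero counters. Hence no algorithm determines whether a given ADT has a decidable theory.

*Proof.* We first describe a vector $x(h)\in\mathbb N^m$ with $x(1)=0$ and simultaneous updates
$$x_i\leftarrow\max\Big(0,\ a_{i0}+\sum_{j=1}^m a_{ij}x_j\Big),\qquad a_{ij}\in\mathbb Z.\tag{2}$$
Its coordinates are the two counters, variables $p_l,p'_l$ for each instruction $l$, a variable $z_l$ for each zero test, and $y,u,v$.

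The *flow* of a transition from $l$ is $p'_l$ for an increment, $z_l$ for the zero branch of a test, and $p'_l-z_l$ for its decrement branch. The halting instruction has no transitions. The updates, each truncated at $0$, are as follows.

- Set $y\leftarrow1$ and $p'_l\leftarrow p_l$. If $l$ tests the counter $\kappa$, set $z_l\leftarrow p_l-\kappa$.
- Set $p_l$ to the sum of the flows into $l$, plus $1-y$ if $l$ is initial.
- Add to each counter the flows that increment it, and subtract those that decrement it.
- Set $u\leftarrow u+\sum_l(p_l+p'_l)$ and $v\leftarrow v+u$.

From time 2 on, two updates simulate one machine step. If the machine runs forever, then $v(h)=(h-2)(h-3)/2$ for $h\geq2$. If it halts, every coordinate is eventually affine in $h$.

The ADT has sorts $\sigma_0,\dots,\sigma_m$ and two finite sorts:

```
One { e; };
Two { e2; g(One arg); };
```

Each $\sigma_i$ has a constant. It also has a constructor with $N$ arguments of each of the sorts $\sigma_0,\dots,\sigma_m$ and `One`, and one argument of sort `Two`. For $i\geq1$ it has a further constructor, obtained by changing these numbers: add $a_{ij}$ arguments of sort $\sigma_j$ for $j\geq1$, remove $\sum_{j\geq1}a_{ij}$ arguments of sort $\sigma_0$, and add $a_{i0}$ arguments of sort `One`. We choose $N$ so that all resulting numbers are positive.

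Write $M_i=M_{\sigma_i}$. We have $M_i(1)=1$, and the differences $M_i-M_0$ satisfy (2). Hence $M_i(h)=M_0(h)+x_i(h)$. If the machine runs forever, one of these differences is quadratic, so multiplication is definable.

Suppose the machine halts. With $b=N(m+1)$, for $h\geq2$,
$$M_0(h+1)=bM_0(h)+N\sum_jx_j(h)+N+3.$$
So every $M_i$ is eventually a linear combination of $b^h$, $h$ and $1$.

In a largest $\sigma_i$-term of depth at most $h$, no node of a sort $\sigma_j$ on a level less than $h$ is a constant. The term therefore has a path of $h$ nodes of these sorts, and at least $h-2$ occurrences of `g(e)`. Replacing these occurrences by `e2`, one at a time, lowers the size in steps of one and keeps the depth. For large $h$, then, $E_{\sigma_i,r}(h)$ is $M_i(h)$ rounded down to residue $r$. The ADT is single-based, and Lemma 7 applies.

The last assertion follows from the undecidability of halting [20]. ∎

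## VIII. Conclusions

For ADTs without mutual recursion, decidability of quantified constraints with size and depth is determined by the growth of the largest terms and can be checked from the declaration. Quantifier-free interpolation holds for all ADTs considered here, including those with undecidable theories.

We have not analysed the complexity of the procedures or the size of the interpolants, and we have not treated fields of built-in sorts. Theorem 5 also leaves room for classifying restricted forms of mutual recursion. Rose trees, whose largest sizes grow like the Fibonacci numbers, are a natural next case.
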